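# SHORT PROOFS OF TWO THEOREMS IN THE LIKELIHOOD THEORY FOR MONTE CARLO INTEGRATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Kong, McCullagh, Meng and Nicolae (2006) proved two theorems on likelihood methods for Monte Carlo integration. We give a short, self-contained proof of each. The first says that, for independent draws and under the usual support condition, symmetrizing an importance sampling estimator over a larger finite group of symmetries of the baseline measure cannot increase its variance. We obtain this inequality and, for finite variances, its case of equality by integrating one identity for a finite weighted average. The second gives five equivalent conditions for the existence of a profile likelihood when the matrix of density values has full column rank. We reduce it to maximizing one continuous function on a compact set. Four of the conditions are equivalent for non-negative densities. The "No Dominance Condition" joins them when at least one density is positive at every observation, and an example shows that this proviso cannot be dropped.

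*Key words and phrases.* Empirical likelihood; Group averaging; Importance sampling; Mixture models; Normalizing constants.

## 1. INTRODUCTION AND OVERVIEW

**1.1. Two questions about normalizing constants.** Let $\mu$ be a measure on a space $\Gamma$, and let $c_r=\int q_r\,d\mu$. Ratios of such integrals occur as likelihood ratios and Bayes factors, and are commonly estimated by simulation (e.g., Meng and Wong, 1996). Kong et al. (2003) turned this into a likelihood problem by taking $\mu$ as the parameter. Their formulation raises two questions. How much is gained by using known symmetries of $\mu$? And for which values of the $c_r$ can $\mu$ be profiled out?

Kong, McCullagh, Meng and Nicolae (2006), hereafter KMMN, address these questions in their Theorems 2.1 and 5.1, the two numbered theorems of their paper. We prove both, as Theorems 2.1 and 3.1 below. Neither proof uses a result of KMMN or any theorem beyond elementary integration and calculus.

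**1.2. A review of earlier arguments.** For the first theorem, KMMN compute a conditional expectation given an orbit and apply the Rao–Blackwell theorem. This shows that equality of variances amounts to almost sure agreement of two estimators. They then need two further arguments to convert that agreement into an invariance condition: a null-set construction in one direction, and a double averaging in the other.

The principle behind the inequality is the classical decomposition of variance into parts within and between classes. Chen, Dobriban and Lee (2020) use it for orbits under an invariant sampling distribution. Pozza, Zanella and Durante (2026) give the corresponding decomposition of $f$-divergences, and an ordering for nested equivalence classes, for mutually absolutely continuous distributions on $\mathbb R^d$. Their argument uses disintegration of measures.

For the second theorem, KMMN credit Tan (2004) with considering three of the five conditions. Their own proof has two substantial steps. They first show that a set of mixture weights is bounded, by extracting subsequences. They then maximize a log likelihood on that set, using its boundary behavior and a Lagrange multiplier. The maximization is the usual dual problem of empirical likelihood (Owen, 2001). One of the equivalences is an instance of Stiemke's (1915) theorem of the alternative, although citing that theorem would still leave the likelihood equations to be solved.

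**1.3. What is simplified.** In Section 2 we carry out the variance decomposition on the finite list of weights along one orbit, before any integration. No conditional expectation or disintegration is needed. The remainder term vanishes precisely under the invariance condition of KMMN, so both of their additional arguments disappear.

In Section 3 we allow the mixture weights to be unnormalized and make the likelihood scale invariant. It then attains its maximum on a sphere, and its ordinary gradient gives the required equations. This one step replaces both substantial steps of KMMN. The function we maximize is, up to sign and a logarithm, a potential function of the type introduced by Karmarkar (1984) for linear programming.

The variance decomposition and the potential function are thus borrowed. Our contribution is to use them to remove the steps just described. Sections 2.3 and 3.2 explain how the original statements must be read in degenerate cases.

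## 2. AVERAGING OVER A LARGER GROUP

**2.1. The symmetrized estimators.** Let $q_1\ge0$ and $q_2$ be real-valued $\mu$-integrable functions with $c_1>0$. The function $q_2$ may change sign. Write $\gamma=c_2/c_1$ and $\mathcal S_r=\{q_r\ne0\}$, and let $X$ have distribution $P_1=c_1^{-1}q_1\mu$.

Let $\mathcal G_2\subset\mathcal G_1$ be finite groups acting measurably on $\Gamma$ and preserving $\mu$. For $j=1,2$, put

$$
M_jf(x)=\operatorname*{ave}_{g\in\mathcal G_j}f(gx),\qquad
w_j=\frac{M_jq_2}{M_jq_1},\qquad
\hat\gamma_n^{\mathcal G_j}=\frac1n\sum_{i=1}^n w_j(x_i).
$$

The ratio $w_j$ is $\mathcal G_j$-invariant. It is *defined* where $M_jq_1>0$, and in particular on $\mathcal S_1$. Elsewhere we give it the dummy value zero. We assume the support condition

$$
M_2q_2(x)=0\quad\text{whenever}\quad M_2q_1(x)=0, \tag{2.1}
$$

which follows from the assumption $\mathcal S_2\subset\mathcal S_1$ of KMMN.

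We record three elementary identities. First, since $g\mapsto hg$ permutes $\mathcal G_1$ for each $h\in\mathcal G_2$,

$$
M_1M_2f=M_1f. \tag{2.2}
$$

Second, $M_j$ preserves $\mu$-integrals, and $M_j(\varphi q_1)=\varphi M_jq_1$ if $\varphi$ is $\mathcal G_j$-invariant. For such $\varphi$, non-negative or $P_1$-integrable,

$$
c_1E\varphi(X)=\int\varphi\,M_jq_1\,d\mu. \tag{2.3}
$$

Third, at every point,

$$
w_j\,M_jq_1=M_jq_2. \tag{2.4}
$$

For $j=2$ this is (2.1). For $j=1$, if $M_1q_1(x)=0$, then $M_2q_1$ vanishes on the $\mathcal G_1$-orbit of $x$. So does $M_2q_2$, and hence $M_1q_2(x)=0$ by (2.2).

Taking $\varphi=|w_j|$ and then $\varphi=w_j$ in (2.3), and using (2.4), shows that $w_j(X)$ is integrable with mean $\gamma$.

**2.2. The comparison of variances.**

**Theorem 2.1** (KMMN, Theorem 2.1). *In the setting of Section 2.1, let $x_1,\dots,x_n$ be independent draws from $P_1$. Then, for every $n\ge1$,*

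$$
\operatorname{Var}(\hat\gamma_n^{\mathcal G_1})\le\operatorname{Var}(\hat\gamma_n^{\mathcal G_2}). \tag{2.5}
$$

*If the left side is finite, equality holds if and only if there is a set $\Omega\subset\mathcal S_1$ with $P_1(\Omega)=1$ such that*

$$
w_2(gx)=w_2(x)\quad\text{for all }x\in\Omega\text{ and all }g\in\mathcal G_1\text{ for which }w_2(gx)\text{ is defined}. \tag{2.6}
$$

*Proof.* Put $a=M_2q_1$, so that $M_1a=M_1q_1$. Fix $x$ with $M_1q_1(x)>0$, and give the numbers $w_2(gx)$, $g\in\mathcal G_1$, weights proportional to $a(gx)$. By (2.2) and (2.4), their weighted mean is

$$
\frac{M_1(aw_2)(x)}{M_1a(x)}=\frac{M_1q_2(x)}{M_1q_1(x)}=w_1(x).
$$

Let $v(x)$ be their weighted variance, and set $v=0$ where $M_1q_1=0$. The function $v$ is measurable and $\mathcal G_1$-invariant. Since mean squared error is squared bias plus variance,

$$
M_1\{a\,(w_2-\gamma)^2\}=\{(w_1-\gamma)^2+v\}\,M_1q_1,
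$$

both sides being zero where $M_1q_1=0$. Integrate with respect to $\mu$, apply (2.3) to each side, and divide by $nc_1$. The result is

$$
\operatorname{Var}(\hat\gamma_n^{\mathcal G_2})=\operatorname{Var}(\hat\gamma_n^{\mathcal G_1})+\frac1nEv(X). \tag{2.7}
$$

This proves (2.5). When its left side is finite, equality holds exactly when $v(X)=0$ almost surely. Now $v(x)=0$ means that all the numbers with positive weight coincide. These are the $w_2(gx)$ that are defined, and for $x\in\mathcal S_1$ they include $w_2(x)$. Thus $v(X)=0$ almost surely is precisely (2.6). ∎

**2.3. Remarks on the statement.** Two qualifications in Theorem 2.1 are not written out by KMMN, and both are needed.

The words "is defined" exclude only the expression $0/0$. They are superfluous when $q_1>0$ everywhere. They matter, for instance, if $\Gamma$ consists of two points of equal mass, $\mathcal G_1$ exchanges them, $\mathcal G_2$ is trivial, and $q_1=q_2=(1,0)$. Both variances are then zero, but $w_2$ has no value at the second point.

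Finiteness excludes the equality $\infty=\infty$. Take counting measure on $\{1,2,\dots\}\times\{+,-\}$, let $\mathcal G_1$ exchange the signs, and let $\mathcal G_2$ be trivial. With $q_1(m,\pm)=4^{-m}$, $q_2(m,+)=2^{-m}$ and $q_2(m,-)=0$, both variances are infinite although (2.6) fails.

Identity (2.7) also measures the gain. For Lebesgue measure on $\mathbb R^d$, positive $q_1$, $\mathcal G_1=\{I_d,-I_d\}$ and trivial $\mathcal G_2$, we have

$$
v(x)=\frac{q_1(x)q_1(-x)}{\{q_1(x)+q_1(-x)\}^2}
\left\{\frac{q_2(x)}{q_1(x)}-\frac{q_2(-x)}{q_1(-x)}\right\}^2 .
$$

The reduction in variance can therefore be estimated from function values that the symmetrized estimator already requires.

## 3. EXISTENCE OF THE PROFILE LIKELIHOOD

**3.1. The five conditions.** Now let $q_1,\dots,q_k$ be non-negative. Fix observations $x_1,\dots,x_n$ and positive candidate values $c=(c_1,\dots,c_k)$. Let $\mathbf P$ be the $n\times k$ matrix with entries $p_r(x_i)=q_r(x_i)/c_r$. It has the same rank as $\{q_r(x_i)\}$. It has no zero row, because each observation is drawn from one of the $k$ distributions.

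Write $s(y)=\sum_r y_r$, let $e_t$ be the $t$th coordinate vector, and read vector inequalities componentwise. Define

$$
\begin{aligned}
\Theta(c)&=\Big\{\theta\in\mathbb R^n:\ \textstyle\sum_i e^{\theta_i}p_r(x_i)=1\text{ for all }r\Big\},\\
\mathcal W(c)&=\{W\in\mathbb R^k:\ s(W)=1,\ \mathbf PW>0\},\\
\mathcal A(c)&=\{A\in\mathbb R^k:\ s(A)=0,\ \mathbf PA\ge0,\ \mathbf PA\ne0\}.
\end{aligned}
$$

The profile likelihood at $c$ is a maximum over $\Theta(c)$, so the question is whether this set is non-empty. The set $\mathcal W(c)$ consists of mixture weights, possibly negative. It is convex and contains $(1/k,\dots,1/k)$. It is also open in the hyperplane $s(W)=1$, so all its points are interior there.

**Theorem 3.1** (KMMN, Theorem 5.1). *Let $\mathbf P$ be non-negative, of rank $k$, and without a zero row. Consider the conditions:*

*(I) $\Theta(c)$ is non-empty.*

*(II) (No Dominance) There are no $W\in\mathcal W(c)$ and $t$ with $\mathbf PW\ge\mathbf Pe_t$ and $\mathbf PW\ne\mathbf Pe_t$.*

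*(III) $\mathcal A(c)$ is empty.*

*(IV) The convex set $\mathcal W(c)$ is bounded.*

*(V) Exactly one $W\in\mathcal W(c)$ satisfies*

$$
\sum_{i=1}^n\frac{p_r(x_i)}{(\mathbf PW)_i}=n,\qquad r=1,\dots,k. \tag{3.1}
$$

*Then (I), (III), (IV) and (V) are equivalent, and they imply (II). If some column of $\mathbf P$ is strictly positive, all five are equivalent.*

The proof is in the Appendix. Its one substantial step uses the function

$$
L(y)=\frac{\prod_{i=1}^n(\mathbf Py)_i}{s(y)^n}, \tag{3.2}
$$

which is the mixture likelihood of the weights $y/s(y)$. Condition (III) keeps the denominator positive on the cone where $L$ is to be maximized. The denominator also produces the constant $n$ in (3.1).

**3.2. The role of positivity.** In their Section 1.3, KMMN take all the $q_r$ to be strictly positive, so Theorem 3.1 contains their theorem. Under the non-negativity of their Section 1.2 alone, (II) does not imply the other conditions. Consider

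$$
\mathbf P=\begin{pmatrix}1&1&0\\0&0&1\\2&1&1\end{pmatrix},
$$

which has determinant one. Condition (III) fails, since $(1,-1,0)\in\mathcal A(c)$.

On the other hand, if $s(W)=1$, the first two entries of $\mathbf PW$ sum to one, as do those of each $\mathbf Pe_t$. Hence $\mathbf PW\ge\mathbf Pe_t$ forces equality in both entries. One of them is then zero, so $W\notin\mathcal W(c)$. Thus (II) holds. The example is unaffected by repeating the last row, so it persists even when each of the three samples includes a point where all three densities are positive.

## 4. SOME FUTURE WORK

Like the original theorem, Theorem 2.1 concerns independent draws and nested groups. Identity (2.7) describes the marginal variance of a weight, but says nothing about serial covariances. It would be useful to know which Markov chain samplers preserve the ordering (2.5). Another question is whether estimates of $Ev(X)$ give a good way to choose among non-nested groups once the cost of evaluating an orbit is counted.

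## APPENDIX: PROOF OF THEOREM 3.1

**(III) ⇒ (V):** Let $C=\{y\ne0:\mathbf Py\ge0\}$. For $y\in C$ we have $\mathbf Py\ne0$ by the rank assumption. We also have $s(y)>0$. Otherwise $A=y-s(y)e_1$ would satisfy $s(A)=0$ and $\mathbf PA\ge\mathbf Py$, and so would belong to $\mathcal A(c)$.

The function $L$ in (3.2) is therefore continuous on $C$. It is constant along rays, and $C$ meets the unit sphere in a compact set, so $L$ attains its maximum over $C$. Scale a maximizer $W$ so that $s(W)=1$. Since $L(W)\ge L(1,\dots,1)>0$, we have $\mathbf PW>0$. Thus $W$ belongs to $\mathcal W(c)$ and to the interior of $C$ in $\mathbb R^k$, and

$$
0=\frac{\partial\log L}{\partial y_r}(W)=\sum_{i=1}^n\frac{p_r(x_i)}{(\mathbf PW)_i}-n .
$$

This is (3.1).

For uniqueness, let $W'\in\mathcal W(c)$ also solve (3.1), and put $z=\mathbf PW$ and $z'=\mathbf PW'$. Subtract the two systems, multiply the $r$th equation by $W'_r-W_r$, and sum over $r$. This gives

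$$
\sum_{i=1}^n\frac{(z_i'-z_i)^2}{z_iz_i'}=0,
$$

so $z=z'$ and hence $W=W'$.

**(V) ⇒ (I):** Take $e^{\theta_i}=1/\{n(\mathbf PW)_i\}$, where $W$ solves (3.1).

**(I) ⇒ (IV):** Fix $\theta\in\Theta(c)$. Every $W\in\mathcal W(c)$ satisfies $\sum_ie^{\theta_i}(\mathbf PW)_i=s(W)=1$, so $0<(\mathbf PW)_i\le e^{-\theta_i}$. Since $\mathbf P$ has a left inverse, $\mathcal W(c)$ is bounded.

**(IV) ⇒ (III):** If $A\in\mathcal A(c)$, then for any $W\in\mathcal W(c)$ the whole ray $W+\lambda A$, $\lambda\ge0$, lies in $\mathcal W(c)$.

**(III) ⇒ (II):** If $W$ and $t$ violate (II), then $W-e_t\in\mathcal A(c)$.

**(II) ⇒ (III), when $\mathbf Pe_t>0$ for some $t$:** If $A\in\mathcal A(c)$, then $W=e_t+A$ belongs to $\mathcal W(c)$ and violates (II). ∎

The last implication and the choice of $\theta$ in (V) ⇒ (I) follow KMMN. The uniqueness calculation is a rearrangement of theirs.
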